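# Almost every candidate hyperplane can be optimal: linear separation and approximation with powers of distances

Claude

*Autonomous unpublished manuscript*

**Abstract** Plastria and Carrizosa showed that a sum of concave costs of misclassification distances is minimized by some hyperplane through $d$ of the $n$ data points in $\mathbb{R}^d$. We show that the resulting list of $\binom nd$ candidates is asymptotically the shortest possible, including the constant factor, even if it only has to serve the unweighted costs $t^p$, $0<p<1$. For every fixed $d\ge2$ and every norm we construct data in general position for which $(1-o(1))\binom nd$ hyperplanes are each the unique optimum for some $p$. That construction uses small exponents, depending on $n$. A second one works inside any prescribed open subinterval of $(0,1)$. It gives $\Omega(n^d)$ optimal hyperplanes, and the number of misclassified points rises and falls $\Omega(n^{d+1})$ times as $p$ increases. The bound $\Omega(n^d)$ is also obtained for the approximation problem.

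**Keywords** Linear separation · Linear approximation · Finite dominating set · Parametric optimization

**Mathematics Subject Classification** 90B85 · 90C31 · 68U05

## 1 Powers of distances

Let $A,B$ be nonempty finite sets in $\mathbb{R}^d$, with $n$ points in total, and let $\gamma$ be a norm with dual $\gamma^\circ$. A pair $(u,\beta)$ with $u\ne0$ misclassifies $a\in A$ if $\langle u\,;a\rangle<\beta$, and $b\in B$ if $\langle u\,;b\rangle>\beta$. The data are *nonseparable* if every pair misclassifies some point. For $0<p\le1$ consider the problem

$$
\min_{u\ne0,\ \beta}\ F_p(u,\beta)\stackrel{\rm def}{=}\sum_{a\in A}\left(\frac{(\beta-\langle u\,;a\rangle)^+}{\gamma^\circ(u)}\right)^p+\sum_{b\in B}\left(\frac{(\langle u\,;b\rangle-\beta)^+}{\gamma^\circ(u)}\right)^p. \tag{1}
$$

Positive multiples of $(u,\beta)$ are identified, so a solution is an oriented hyperplane.

The case $p=1$ is due to Mangasarian (1999); see also Carrizosa and Plastria (2008). Exponents below 1 are discussed by Stam (1997), and the limit $p\downarrow0$ gives the misclassification count of Mangasarian (1994).

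Call a hyperplane a *candidate* if it contains $d$ affinely independent data points. Plastria and Carrizosa (2014) proved the following localization property: for nonseparable data some candidate is optimal, and this remains true when $t^p$ is replaced by any nonnegative concave costs vanishing at 0. Thus one list of at most $\binom nd$ hyperplanes serves all exponents. In their planar example only four lines are needed for ten exponents, and the number of misclassified points is nondecreasing in $p$. This suggests asking whether a much shorter list always serves all exponents, and whether the optimum depends on $p$ in some monotone way.

Long solution paths are known for other parameters. Gärtner et al. (2012) and Mairal and Yu (2012) constructed exponentially long regularization paths for support vector machines and the Lasso. Yukawa and Amari (2013) studied such paths for a penalty with fixed exponent $p<1$. In fixed dimension, the closest result we know is that of Rörig et al. (2009): a planar projection of a dual zonotope with $n$ zones in $\mathbb{R}^{d+1}$ can have $\Omega(n^d)$ vertices. Their construction concerns a weighted convex problem with a linear parameter, and asymptotically reaches a fraction $d!/d^d$ of the trivial upper bound. Munteanu et al. (2026) give conditional lower bounds on the time needed to minimize the misclassification count. We know of no earlier lower bound for the case in which the exponent is the only parameter.

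Data are in *general position* if no $d+1$ of the $n$ points lie on a hyperplane; in particular $A$ and $B$ are then disjoint. We say that distinct hyperplanes $H_1,\dots,H_M$ are *swept $r$ times* in an interval $I$ if there are $rM$ increasing exponents in $I$ at each of which (1) has a unique optimal solution, the successive hyperplanes being $H_1,\dots,H_M$, then $H_M,\dots,H_1$, and so on.

Throughout, $d\ge2$ and $\gamma$ is arbitrary. We answer both questions negatively. After developing the tools in Sect. 2, we show in Sect. 3 that, for fixed $d$, $\Omega(n^d)$ hyperplanes can be swept $\Omega(n)$ times in any prescribed open subinterval of $(0,1)$, with oscillating misclassification counts. Our main result, Theorem 8 in Sect. 4, shows that a fraction $1-O(n^{-1/(d+2)})$ of all candidates can be swept in $(0,1)$. Section 5 treats approximation.

## 2 The sweeping property

We first replace distances by vertical deviations, and the exponent by a linear parameter. Three lemmas are needed. The first is the usual extreme point argument behind localization, in a form that gives uniqueness.

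**Lemma 1** *Let $v_0,\dots,v_n$ be affine functions on $\mathbb{R}^d$, let $0<p\le1$, and let $G=v_0+\sum_{i\ge1}(v_i^+)^p$. Call $x$ a vertex if it is the only common zero of those $v_i$, $i\ge1$, that vanish at $x$. Suppose that the set of minimizers of $G$ on a polyhedron $Q$ is nonempty, bounded, and contained in the interior of $Q$. Then this set either consists of a single vertex or contains two vertices.*

*Proof* Suppose that some minimizer $x$ is not a vertex. Let $P$ be the subset of $Q$ on which each $v_i$, $i\ge1$, is $=0$, $\ge0$ or $\le0$, according as $v_i(x)$ is zero, positive or negative. Then $P$ has positive dimension, $x$ lies in its relative interior, and $G$ is concave on $P$. Hence $P$ consists of minimizers, so it is a polytope in the interior of $Q$. It has at least two extreme points, and these are vertices. □

Write a point of $\mathbb{R}^d$ as $(z,y)$, with *site* $z\in\mathbb{R}^{d-1}$ and *height* $y$. Repeated data points are allowed during the constructions. For an affine function $h$ on $\mathbb{R}^{d-1}$, the *violation* $v_x(h)$ of $x=(z,y)$ is $h(z)-y$ for an $A$-point and $y-h(z)$ for a $B$-point. The point is misclassified if its violation is positive. Put

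$$V_p(h)=\sum_x\big(v_x(h)^+\big)^p .$$

A vertex $h$ is *simple* if exactly $d$ violations vanish at it.

An $A$-point and a $B$-point on the same site form a *crossed pair* if the $A$-point is the lower one, and a *gate* if it is the higher one. A crossed pair with height difference $\delta$ always costs at least $\delta^p$. A gate costs nothing when $h$ passes between its points.

The data are *proper* if each of $d$ affinely independent sites carries two disjoint crossed pairs. Then $V_p$ is positive and coercive.

**Lemma 2** *Let the data be proper. Suppose that, for each $p$ in a finite subset of $(0,1)$, $V_p$ has a unique minimizer $h_p$, which is a simple vertex. By adding any prescribed number (at least two) of points, rescaling heights and perturbing, one obtains nonseparable data in general position with the following property. For each of these $p$, Problem (1) has a unique optimal solution, and it contains and misclassifies the same points as $h_p$.*

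*Proof* We first show that, for nonseparable data, a strictly best oriented candidate is the unique optimal solution.

An optimum $(u,\beta)$ with $\gamma^\circ(u)=1$ exists by continuity and coercivity in $\beta$. Choose $w$ with $\gamma(w)=\langle u\,;w\rangle=1$. On the affine space $\{(u',\beta'):\langle u'\,;w\rangle=1\}$ we have $\gamma^\circ(u')\ge1$. So $G=\gamma^\circ(u')^pF_p\ge F_p$ there, with equality at $(u,\beta)$. Thus $(u,\beta)$ minimizes $G$ on this space, and every minimizer is optimal for (1).

By nonseparability, the homogeneous function $G$ is positive on $\mathbb{R}^{d+1}\setminus\{0\}$, hence coercive. Its vertices in the affine space are oriented candidates. By Lemma 1, either $(u,\beta)$ is a candidate or two oriented candidates are optimal. This proves the claim.

Now add copies of $(0,Y)$ to $A$ and of $(0,-Y)$ to $B$, at least one of each, where $Y>|h_p(0)|$ and $Y^p>V_p(h_p)$ for all given $p$. Multiply all heights by $\eta>0$; a similar stretching is used by Gärtner et al. (2012). There are three kinds of solutions.

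- The graph of $\eta h$, with the side of $A$ above it, costs $\eta^pV_p(h)/\gamma^\circ(-\eta\nabla h,1)^p$.
- The same graph with the opposite orientation costs at least $\eta^pY^p/\gamma^\circ(-\eta\nabla h,1)^p$.
- A vertical hyperplane misses a site carrying both labels, so it has a positive cost, independent of $\eta$.

Hence the data are nonseparable. The finitely many candidates correspond to one another under the rescaling, and the denominators have a common positive limit as $\eta\to0$. So for small $\eta$ the graph of $\eta h_p$ is the strictly best oriented candidate, and thus the unique optimum.

Finally, perturb the data into general position. Nonseparability is an open condition, and optimal solutions converge to the unique optimum as the perturbation vanishes. An optimal candidate can therefore only pass through the same $d$ points as before, with the same orientation and with all other points on the same sides. The claim gives uniqueness again. □

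Fix $z^*\in\mathbb{R}^{d-1}$ and consider the slope $\sigma(h)=\langle\nabla h\,;z^*\rangle$. Distinct simple vertices $h_1,\dots,h_M$ form a *chain at $p_0$* if there are $R>\max_i|\sigma(h_i)|$ and $\lambda_1<\dots<\lambda_M$ such that, for each $i$,

$$h_i\text{ is the unique minimizer of }V_{p_0}-\lambda_i\sigma\text{ on the slab }\{h:|\sigma(h)|\le R\}. \tag{2}$$

**Lemma 3** *Let $I\subset(0,1)$ be an open interval, and suppose that proper data with $n_1$ points have a chain $h_1,\dots,h_M$ at some $p_0\in I$. For every $r\ge1$ and $n\ge n_1+r+5$ there are nonseparable data with $n$ points in general position for which hyperplanes $H_1,\dots,H_M$ are swept $r$ times in $I$. The solution with hyperplane $H_i$ misclassifies $r+1$ more points than $h_i$.*

*Proof* Place the origin at a site carrying two $B$-points. By solving a Vandermonde system, choose $c_1,\dots,c_{r+1}$ such that

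$$\lambda(s)=-\sum_{j=1}^{r+1}c_je^{js}$$

equals $\lambda_1-1$ at the even and $\lambda_M+1$ at the odd integers of $[0,r]$. By continuity there are $rM$ increasing values of $s$ at which $\lambda(s)$ runs through $\lambda_1,\dots,\lambda_M$, alternately upwards and downwards.

Let $L$ be large and $D_j=e^{jL}$. For each $j$ add an $A$-point with site $(c_j/p_0)D_j^{1-p_0}z^*$ and height $-D_j$. Its violation is $E_j+h(0)$, where

$$E_j=D_j\left(1+\frac{c_j}{p_0}D_j^{-p_0}\sigma(h)\right).$$

Take one of the chosen values $s$, with $\lambda(s)=\lambda_i$, and put $p=p_0+s/L$. Since $D_j^{p-p_0}=e^{js}$, Taylor's formula gives, uniformly for bounded $h$ as $L\to\infty$,

$$(E_j+h(0))^p=D_j^p+c_je^{js}\sigma(h)+o(1).$$

Let $W$ be the cost of the enlarged data at exponent $p$, minus the constant $\sum_jD_j^p$. Then $W\to V_{p_0}-\lambda_i\sigma$ uniformly on bounded sets.

We check that the minimizers of $W$ on the slab stay bounded. On the slab, $E_j=D_j(1+o(1))$ and $E_j^p-D_j^p=O(1)$. Put $t=(-h(0))^+$. For $t>0$,

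$$E_j^p-\big((E_j-t)^+\big)^p\le\min\{E_j^p,\ tE_j^{p-1}\}=t^p\min\{(E_j/t)^p,\ (t/E_j)^{1-p}\}.$$

At most one $j$ has $|\log(E_j/t)|\le L/3$. So for large $L$ these quantities add up to at most $\frac32t^p$. The two $B$-points at the origin give $V_p(h)\ge2t^p-O(1)$. Hence $W\ge\frac14V_p-O(1)$ on the slab, which proves boundedness.

By (2) the minimizers converge to $h_i$. In a fixed small neighbourhood of $h_i$ there is no other vertex. By Lemma 1, $h_i$ is the unique minimizer of $W$ on the slab for large $L$. Fix $L$ so that this holds, with $p\in I$, for all $rM$ values of $s$.

To remove the slab constraint, add a gate with site $Zz^*$ and heights $\pm RZ$. Its violations are

$$Z\big(\pm(\sigma(h)+h(0)/Z)-R\big).$$

For large $Z$ they are negative on a fixed neighbourhood of each $h_i$. As $Z\to\infty$, the global minimizers stay bounded because $W$ is coercive. Their limit points lie in the slab and minimize $W$ there, so they equal $h_i$. By Lemma 1, $h_i$ is the unique global minimizer for large $Z$.

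We have added $r+3$ points. Each $h_i$ misclassifies exactly $r+1$ of them and contains none. Lemma 2 completes the proof. □

## 3 Exponents in a prescribed interval

A *column* is a collection of data points on one site $z$. Its cost depends only on $\theta=h(z)$. We construct columns whose cost has many minima with independently adjustable values.

**Lemma 4** *Let $\varphi:(0,\infty)\to\mathbb{R}^k$ be continuously differentiable, with $\varphi'(t)\to0$ as $t\to\infty$. Let $m$ be a power of 2 and let $\Delta,\eta>0$. There are $t_1<\dots<t_m$, with gaps exceeding $2\Delta$, and $C\in\mathbb{R}^k$ such that*

$$\Big\|\sum_{l\ne i}\varphi(|t_i-t_l|+x_l)-C\Big\|\le\eta\qquad\text{for all $i$ and all }x_l\in[-\Delta,\Delta].$$

*Proof* The case $m=1$ is trivial. To double $m$, take a set that works with tolerance $\eta/2$, together with its translate by $R$. For each $i$, each of the $m$ new terms equals $\varphi(R+O(1))=\varphi(R)+o(1)$ as $R\to\infty$. □

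**Lemma 5** *Let $0<p<1$, let $m$ be a power of 2, and let $\tau_1,\dots,\tau_m\in\{1,2\}$. There are nodes $t_1<\dots<t_m$, with gaps as large as desired, a constant $C$, and a family of columns with the following properties. The columns have $3m$ points of each class, contain $m$ disjoint crossed pairs, and depend continuously on a parameter $w$ in a compact cube. Denoting their costs by $c_w$:*

*(a) For every $w$, all minimizers of $c_w$ are nodes. Exactly one point has height $t_i$, and $\theta=t_i$ misclassifies $3(m-1)+\tau_i$ points.*

*(b) For every $\xi\in[-\frac12,\frac12]^m$ there is a $w$ with $c_w(t_i)=C+\xi_i$ for all $i$.*

*Proof* A *block* of type $\tau$ has $A$-points at heights $0,1,1$, has $\tau$ $B$-points at a large height $\delta$, and has $3-\tau$ $B$-points at $-1$. Its cost is

$$(\theta^+)^p+2((\theta-1)^+)^p+\tau((\delta-\theta)^+)^p+(3-\tau)((-1-\theta)^+)^p .$$

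We claim that 0 is its unique minimizer. Negative $\theta$ are clearly worse. For $\theta>0$ the third term falls, relative to its value at 0, by at most $2\min\{\theta^p,\theta\delta^{p-1}\}$. The sum of the first two terms exceeds $2\theta^p$ for all $\theta$ beyond some $\theta_0$. It exceeds $2\theta\delta^{p-1}$ on $(0,\theta_0]$ once $\delta$ is large. This proves the claim.

Let block $i$ have type $\tau_i$, and parametrize it by its minimum value $w_i=\tau_i\delta^p\in[w_0-1,w_0+1]$, with $w_0$ large. By compactness, all heights in the blocks lie in a fixed interval $[-\Delta/2,\Delta/2]$. Likewise, the cost of a block at any of its nonzero heights exceeds $w_i$ by at least a fixed $g>0$.

Apply Lemma 4 with $\varphi(t)=t^p$ and $6\eta<\min\{g,1\}$, enlarging $\Delta$ if larger gaps are wanted, and translate block $i$ by $t_i$. When $\theta$ is within $\Delta/2$ of $t_i$, every other block has exactly three misclassified points. Their total cost is within $3\eta$ of a constant $C_0$ independent of $i$ and $w$.

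The function $c_w$ is strictly concave between consecutive data heights and increases away from their range. So it is minimized only at data heights. Since $6\eta<g$, every data height other than a node is worse than the node of its block. This gives (a).

Finally, $c_w(t_i)=w_i+C_0+e_i(w)$, with $e_i$ continuous and $|e_i|\le\frac12$. The map $w\mapsto(w_0+\xi_i-e_i(w))_i$ sends the cube into itself. A Brouwer fixed point gives (b), with $C=w_0+C_0$. □

**Theorem 6** *Let $d\ge2$, let $\gamma$ be any norm, and let $I\subset(0,1)$ be a nonempty open interval. Let $m\ge2$ be a power of 2 and let $r\ge1$. There are nonseparable data with*

$$n=(6m+2)d+r+5$$

*points in general position for which $m^d$ hyperplanes are swept $r$ times in $I$. Along each sweep, the number of misclassified points alternates between two consecutive integers.*

*Proof* Fix $p\in I$. By Lemma 3 it suffices to construct, from $(6m+2)d$ points, a chain of length $m^d$ at $p$ with alternating counts.

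Take affinely independent sites $z_1,\dots,z_d$ and use the coordinates $\theta_j=h(z_j)$. Choose a Euclidean unit vector $q$ with nonzero entries, $\sum_jq_j=0$ and $\sum_j|q_j|^p<3$. Such vectors exist near $(1,-1,0,\dots,0)/\sqrt2$. For $z^*=\sum_jq_jz_j$ we have $\sigma=\langle q\,;\theta\rangle$. The values

$$y_j=h(z_j-q_jz^*)=\theta_j-q_j\sigma$$

satisfy

$$\sum_jy_j^2=\sum_j\theta_j^2-\sigma^2,\qquad\sum_j|y_j|^p\le4\sum_j|\theta_j|^p. \tag{3}$$

Place a column from Lemma 5 on each $z_j$. Let the types alternate in the first column and equal 1 in the others. Let $\Gamma$ be the product of the $d$ node sets.

Choose the columns successively, so that $|q_j|$ times the smallest node gap of column $j$ exceeds the total range of $\sum_{l<j}q_l\theta_l$ over the earlier nodes. Then $\sigma$ is injective on $\Gamma$. When $\Gamma$ is ordered by $\sigma$, the coordinate $\theta_1$ runs repeatedly through its $m$ nodes in one direction. Since $m$ is even, the misclassification counts alternate.

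On each site $z_j-q_jz^*$ add a crossed pair with heights $\pm K$, where $K$ is large. These points are misclassified throughout $\Gamma$. The pair costs $2K^p+\psi(y_j)$, where, with $\kappa=p(1-p)K^{p-2}$,

$$\psi(y)\ge-|y|^p\ \text{ for all }y,\qquad\psi(y)=-\kappa y^2+o(\kappa)\ \text{ for bounded }y\text{ as }K\to\infty. \tag{4}$$

By Lemma 5(b), adjust each column so that its cost at every node $t$ is its constant $C$ plus $\kappa t^2$. By (3) and (4),

$$V_p=\text{const}+\kappa\sigma^2+o(\kappa)\qquad\text{on }\Gamma. \tag{5}$$

Fix $\theta^0\in\Gamma$ and put $\lambda=2\kappa\sigma(\theta^0)$. For large $K$, (5) shows that $\theta^0$ is the only minimizer of $V_p-\lambda\sigma$ on $\Gamma$.

Now minimize this function on a slab with fixed $R>\max_\Gamma|\sigma|$. Column $j$ costs at least $6|\theta_j|^p-O(1)$. So by (3) and (4) the minimizers stay bounded as $K\to\infty$.

Pass to a sequence of values $K$ along which the column parameters converge. Then $V_p-\lambda\sigma-2dK^p$ converges locally uniformly to the sum of the limiting column costs. Each limiting column has equal costs at all its nodes, so by Lemma 5(a) the minimizers of the limit are exactly the points of $\Gamma$.

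For large $K$ all minimizers therefore lie in small neighbourhoods of the points of $\Gamma$. These points are simple vertices, and the neighbourhoods contain no other vertices. By Lemma 1, $\theta^0$ is the unique minimizer. Hence $\Gamma$ is a chain. □

For fixed $d$, take $m$ and $r$ of order $n$. Then there are $\Omega(n^d)$ optimal hyperplanes, and the number of misclassified points rises and falls $\Omega(n^{d+1})$ times inside $I$. Taking instead $m=2$ and $r=1$ gives $2^d$ optimal hyperplanes from $14d+6$ points.

## 4 Sharpness of the localization property

In Theorem 6 only one point in six is a node, and only $d$ columns are used. To reach almost all candidates, nearly every point must be a node, and every $d$-tuple from a large set of columns must take its turn. We achieve this for small $p$, where $t^p=1+p\log t+O(p^2)$.

The next lemma starts from Stieltjes' equilibrium of charges on an interval (Szegő 1975, Sect. 6.7) and splits each charge into a crossed pair.

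**Lemma 7** *Let $m\ge1$. There are $\rho\in(0,1)$, a constant $C$ and, for all $\kappa$ near 0, nodes*

$$-\rho<a_1<b_1<\dots<a_m<b_m<\rho$$

*depending continuously on $\kappa$, with the following property. With $a_0=-1$ and $b_{m+1}=1$, the function*

$$\Phi(t)=\sum_{0\le l\le m:\ a_l<t}\log(t-a_l)+\sum_{1\le l\le m+1:\ b_l>t}\log(b_l-t)$$

*equals $C+\kappa t^2$ at all $2m$ nodes, and $\Phi(\pm\rho)>C+1$. At each of these $2m+2$ arguments the two sums have $m+2$ terms in total.*

*Proof* The number of terms is immediate. Put $b_i=a_i+\delta e^{x_i}$ for $1\le i\le m$, and

$$W_i(t)=\sum_{l=0}^{i-1}\log(t-a_l)+\sum_{l=i+1}^{m+1}\log(b_l-t)-\kappa t^2 .$$

For $t\in\{a_i,b_i\}$ we have $\Phi(t)-\kappa t^2=\log\delta+x_i+W_i(t)$. It therefore suffices, with $C=\log\delta$, to solve

$$\int_0^1W_i'(a_i+s\delta e^{x_i})\,ds=0,\qquad x_i+W_i(a_i)=0\qquad(1\le i\le m). \tag{6}$$

These equations are smooth in $(a,x,\delta,\kappa)$, also at $\delta=0$.

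For $\delta=\kappa=0$ the first $m$ equations do not involve $x$. They say that $(a_1,\dots,a_m)$ is a critical point of

$$\sum_{0\le i<l\le m+1}\log(a_l-a_i),\qquad a_0=-1,\quad a_{m+1}=1.$$

This function tends to $-\infty$ on the boundary of the simplex of ordered configurations, so it has an interior maximizer. Its Hessian is the quadratic form $-\sum_{i<l}(\xi_l-\xi_i)^2/(a_l-a_i)^2$ with $\xi_0=\xi_{m+1}=0$, which is negative definite.

The remaining equations determine $x$. The Jacobian of (6) with respect to $(a,x)$ is block triangular and invertible. So the implicit function theorem gives a smooth solution for $(\delta,\kappa)$ near $(0,0)$.

Choose $\rho$ so that $(-\rho,\rho)$ contains the maximizing $a_1,\dots,a_m$. Then $\Phi(\pm\rho)$ stays bounded as $\delta\downarrow0$, while $C\to-\infty$. Fix $\delta$ small enough. □

**Theorem 8** *Fix $d\ge2$. For every norm $\gamma$, every $r\ge1$ and every $n$ with $n-r$ sufficiently large in terms of $d$, there are nonseparable data with $n$ points in general position for which*

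$$\Big(1-O\big((n-r)^{-1/(d+2)}\big)\Big)\binom{n-r}{d}$$

*hyperplanes are swept $r$ times in $(0,1)$. The implied constant depends only on $d$.*

*Proof* Let $k\ge d$, $m\ge1$ and $N=\binom kd$. We shall construct proper data with $n_1=2km+O(k^{d+1})$ points that have a chain of length $M=N(2m)^d$ at some small $p$.

This suffices. Take $k=\lfloor(n-r)^{1/(d+2)}\rfloor$ and the largest $m$ with $n_1+r+5\le n$. Then $2km=(n-r)(1-O(1/k))$ and $M=(1-O(1/k))(2km)^d/d!$, and Lemma 3 applies.

The construction involves a large $K$, a small $\varepsilon$, real numbers $\omega_T$, and a small $p$. They are chosen in this order.

*Local coordinates.* For $1\le j\le k$ put

$$t_j=2^j,\qquad z_j=(t_j,\dots,t_j^{d-1}),\qquad y_j=t_j^d .$$

For each $d$-subset $T$ of $\{1,\dots,k\}$ let $h_T$ interpolate the points $(z_j,y_j)$, $j\in T$. Then

$$t^d-h_T(t,\dots,t^{d-1})=\prod_{j\in T}(t-t_j),$$

so $h_T(z_j)\ne y_j$ for $j\notin T$. Let $z^*$ be the last unit vector. The slopes $\sigma_T=\sigma(h_T)=\sum_{j\in T}2^j$ are distinct integers.

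Near $h_T$ use the coordinates $\theta_j=(h(z_j)-y_j)/\varepsilon$, $j\in T$. By Lagrange interpolation,

$$\sigma(h)=\sigma_T+\varepsilon\ell_T(\theta),\qquad\ell_T(\theta)=\langle q_T\,;\theta\rangle,\qquad(q_T)_j=\prod_{l\in T\setminus\{j\}}(t_j-t_l)^{-1}\ne0 .$$

*Columns.* Choose factors $\alpha_j>0$ so that each $\ell_T$ is injective on the product, over $j\in T$, of the node sets of Lemma 7 for $\kappa=0$ scaled by $\alpha_j$. This only requires $\alpha$ to avoid finitely many hyperplanes. Fix $S>\max_T\|q_T\|_2^2$ and put $\mu=2d+2N$.

For column $j$, apply Lemma 7 with $\kappa=S\alpha_j^2/K^2$. On the site $z_j$ place

- $A$-points at the heights $y_j+\varepsilon\alpha_ja_l$, $0\le l\le m$;
- $B$-points at the heights $y_j+\varepsilon\alpha_jb_l$, $1\le l\le m+1$;
- $\mu$ copies of the gate with heights $y_j\pm\varepsilon\alpha_j\rho$.

At a scaled node $\theta_j$, the logarithms of the positive violations in this column add up to a constant plus $S\theta_j^2/K^2$.

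In the coordinates of $T$, let $P_T=\prod_{j\in T}[-\alpha_j\rho,\alpha_j\rho]$. Let $\Gamma_T\subset P_T$ be the product of the scaled node sets. Let $\widehat\Gamma_T$ be the larger grid in which the values $\pm\alpha_j\rho$ are also allowed. As $K\to\infty$, the gaps between the values of $\ell_T$ on $\Gamma_T$ stay bounded away from zero.

Choose numbers $\nu_T$, independent of $K$ and $\varepsilon$, so that the intervals $\ell_T(P_T)+\nu_T$ are disjoint and ordered as the $\sigma_T$.

*Coupling pairs.* For each $T$ write the positive definite form $S\|\theta\|_2^2-\ell_T(\theta)^2$ as

$$S\|\theta\|_2^2-\ell_T(\theta)^2=\sum_{i=1}^d\langle c_i\,;\theta\rangle^2 .$$

The $c_i$ can be taken as the images of any orthonormal basis under the square root of the matrix of this form. They can therefore avoid any finite set of hyperplanes. After changes of sign, we may thus assume that $s_i=\sum_jc_{ij}>0$, and that the site $\zeta_i=\sum_{j\in T}c_{ij}z_j/s_i$ satisfies

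$$h_{T'}(\zeta_i)\ne h_T(\zeta_i)\qquad\text{for all }T'\ne T .$$

Define $g_1,\dots,g_d$ by $\sum_ig_ic_i=\nu_Tq_T$. On $\zeta_i$ place a crossed pair with heights $h_T(\zeta_i)+\varepsilon(g_i\pm K)/s_i$. Its violations are

$$\frac{\varepsilon}{s_i}\Big(K\pm\big(\langle c_i\,;\theta\rangle-g_i\big)\Big).$$

For large $K$ both are positive on $P_T$. Their logarithms add up to a constant minus $(\langle c_i\,;\theta\rangle-g_i)^2/K^2$, with error $O(K^{-4})$. By our choices,

$$S\|\theta\|_2^2-\sum_i\big(\langle c_i\,;\theta\rangle-g_i\big)^2=\big(\ell_T(\theta)+\nu_T\big)^2+\text{const}. \tag{7}$$

*Distant gates.* For each $T$ put $Z_T=2^{1/p}e^{-\omega_T/2}$, and add a gate with site $Z_Tz^*$ and heights $Z_T(\sigma_T\pm\frac14)$. For small $\varepsilon$ and $p$, every $h$ near $P_T$ passes strictly through this gate. For $T'\ne T$ it violates one point of the gate of $T'$, at cost

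$$2+p\Big(-\omega_{T'}+2\log\big(|\sigma(h)-\sigma_{T'}|-\tfrac14\big)\Big)+o(p). \tag{8}$$

The data are now complete. They are proper, and

$$n_1=k(2m+2+2\mu)+2dN+2N=2km+O(k^{d+1}).$$

*Comparison on the grids.* For small $\varepsilon$ and $p$, the only violations that vanish near $P_T$ belong to nodes and gates of the columns $j\in T$. So the vertices near $P_T$ are the points of $\widehat\Gamma_T$, and those in $\Gamma_T$ are simple.

Apart from the distant gates, every point of every $\widehat\Gamma_T$ misclassifies the same number of data points, namely

$$n_0=d(m+2)+(k-d)(m+1+\mu)+2d+(N-1)d .$$

The four terms come from the columns in $T$, the other columns, the coupling pairs of $T$, and the other coupling pairs. Hence, as $p\to0$,

$$V_p=n_0+2(N-1)+p\Psi+o(p)\qquad\text{on }\bigcup_T\widehat\Gamma_T. \tag{9}$$

Here $\Psi$ is the sum of the logarithms of these $n_0$ violations and of the coefficients of $p$ in (8).

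The other columns, the other coupling pairs and the distant gates contribute terms to $\Psi$ that vary by only $O(\varepsilon)$ over $P_T$. So Lemma 7 and (7) give constants $C_T$ such that

$$\Psi=C_T+K^{-2}\big((\ell_T+\nu_T)^2+o(1)\big)\ \text{ on }\Gamma_T,\qquad\Psi\ge C_T+\tfrac12\ \text{ on }\widehat\Gamma_T\setminus\Gamma_T. \tag{10}$$

The term $o(1)$ is made arbitrarily small by taking $K$ large and then $\varepsilon$ small, and it does not depend on the $\omega_T$. These enter $C_T$ only through $\omega_T-\sum_{T'}\omega_{T'}$. Thus the differences between the $C_T$ can be prescribed freely.

List the points of $\bigcup_T\Gamma_T$ as $h_1,\dots,h_M$ by increasing $\sigma$, and plot them in the $(\sigma,\Psi)$-plane. For small $\varepsilon$ each $\Gamma_T$ forms a consecutive group. By (10), the chord between two consecutive points of $\Gamma_T$, at which $\ell_T$ has the values $\ell$ and $\ell'$, has slope

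$$\frac{\ell+\ell'+2\nu_T+o(1)}{\varepsilon K^2}.$$

These slopes increase strictly within each group and, by the choice of the $\nu_T$, from one group to the next. Choose the $C_T$ successively so that each chord joining two groups has a slope strictly between those of its neighbours.

All chord slopes now increase strictly. So there are $\Lambda_1<\dots<\Lambda_M$, all of size $O(1/(\varepsilon K^2))$, such that $h_i$ is the only minimizer of $\Psi-\Lambda_i\sigma$ on $\bigcup_T\Gamma_T$. The term $\Lambda_i\sigma$ varies by only $O(K^{-2})$ over each $P_T$. By the second part of (10), $h_i$ is also the only minimizer on $\bigcup_T\widehat\Gamma_T$. By (9) the same is true of $V_p-p\Lambda_i\sigma$ for small $p$.

*Exclusion of all other hyperplanes.* Minimize $V_p-p\Lambda_i\sigma$ on the slab with $R=\max_T\sigma_T+1$. The linear term tends to zero uniformly there as $p\to0$.

The columns and coupling pairs contain $k(m+1)+Nd$ disjoint crossed pairs that do not use gate points. Each costs at least $1-o(1)$, whatever $h$ is. Comparison with (9) shows that, at a minimizer, the gates of the columns cost at most

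$$n_0+2(N-1)-k(m+1)-Nd+o(1)=(k-d+1)\mu-2+o(1).$$

For any fixed $\eta>0$, violating the gates of $k-d+1$ columns by at least $\eta$ would cost at least $(k-d+1)\mu-o(1)$. So for small $p$ every minimizer passes through, or within $\eta$ of, the gates of $d$ columns. It therefore lies in an arbitrarily small neighbourhood of some $P_T$, in the interior of the slab.

The only vertices in these neighbourhoods are the points of the grids $\widehat\Gamma_T$, and among them $h_i$ is strictly best. By Lemma 1 it is the unique minimizer. Thus $h_1,\dots,h_M$ is a chain at $p$, with $\lambda_i=p\Lambda_i$. □

Take $r=1$ and combine Theorem 8 with the localization property. For fixed $d\ge2$ and any norm, the worst-case size of a smallest set of hyperplanes containing an optimum of (1) for every $p\in(0,1)$ is

$$\Big(1-O\big(n^{-1/(d+2)}\big)\Big)\binom nd .$$

Because the optima constructed are unique, allowing hyperplanes other than candidates does not help. Moreover, for any $r=o(n)$, almost all candidates can be swept $r$ times.

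These are worst-case statements about the family of all exponents. The coordinates in the constructions differ greatly in magnitude, and no running time bound for a single $p$ is claimed.

The exact order of the number of *changes* of the optimum remains open. The difference between the costs of two oriented candidates is an exponential sum in $p$ with at most $2n$ terms, so it vanishes identically or has fewer than $2n$ zeros. This gives $O(n^{2d+1})$ changes, against our lower bound $\Omega(n^{d+1})$.

## 5 Application to approximation

For a set $X$ of $n$ points, the choice $A=B=X$ in (1) gives the problem

$$\min_H\ \sum_{x\in X}d_\gamma(x,H)^p, \tag{11}$$

where $d_\gamma$ is the distance induced by $\gamma$. Orientation now plays no role.

For $p=1$ an optimal hyperplane has at most $n/2$ points in each open halfspace (Plastria and Carrizosa 2001). For points in general position this leaves only $O(n^{4/3})$ candidates in the plane (Dey 1998), and $O(n^{d-c_d})$ with $c_d>0$ in dimension $d$ (Alon et al. 1992; Živaljević and Vrećica 1992). No such reduction of the order is possible on any interval of exponents below 1, however short and however close to 1.

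**Theorem 9** *Let $d\ge2$, let $\gamma$ be any norm, let $I\subset(0,1)$ be a nonempty open interval, and let $m\ge2$ be a power of 2. There is a set $X$ of $(5m+2)d$ points in general position for which each of $m^d$ hyperplanes is the unique optimum of (11) for some $p\in I$.*

*Proof* Gates are not available here, so we build the dependence on $p$ into the columns. Fix $p_0\in I$ and put

$$\varphi(t)=(t^{p_0},\ t^{p_0}\log t).$$

This records the cost of a deviation $t$ and its derivative in $p$ at $p_0$.

A block now has the five heights $-1,0,1,\delta,\delta'$. Take $(\delta,\delta')=(D,2D)$ with $D$ large. At exponent $p_0$, its cost at 0 is $2+(1+2^{p_0})D^{p_0}$. Its cost at $\pm1$ is larger by $2^{p_0}-1+o(1)$. Its costs at $\delta$ and $\delta'$ are at least $4D^{p_0}-o(1)$. So 0 is strictly best among the five heights, uniformly for $(\delta,\delta')$ near $(D,2D)$.

The map $(\delta,\delta')\mapsto\varphi(\delta)+\varphi(\delta')$ has Jacobian

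$$p_0^2(\delta\delta')^{p_0-1}\log(\delta'/\delta)\ne0 .$$

We may therefore parametrize the block continuously by the value of this map, ranging over a small closed square.

Since $\varphi'(t)\to0$, Lemma 4 applies. Take its tolerance small compared with this square and with the margin by which 0 is best. The comparison and fixed point arguments of Lemma 5 then give a compact family of columns of $5m$ points with two properties. All minimizers at $p_0$ are nodes. At each node, the cost at $p_0$ and its derivative in $p$ can both be prescribed arbitrarily within a fixed distance of two constants.

Choose $z_j$, $q$, $z^*$ and the grid $\Gamma$ as in Theorem 6, and add points with heights $\pm K$ on the sites $z_j-q_jz^*$. Put $\kappa=p_0(1-p_0)K^{p_0-2}$. At each node $t$ of column $j$, prescribe

$$\text{cost}=\text{const}+\kappa t^2,\qquad\text{derivative}=\text{const}-2\kappa^{1/3}q_jt .$$

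Given $\theta^0\in\Gamma$, let $p=p_0+\kappa^{2/3}\sigma(\theta^0)$. As $K\to\infty$ we have $p\to p_0$ and $K^{p-p_0}\to1$, so (4) holds at this $p$ for the two-sided costs too. The second derivatives in $p$ of the column costs at the nodes are bounded, so the Taylor remainder is $O(\kappa^{4/3})$. By (3), the total cost on $\Gamma$ is

$$\text{const}+\kappa\big(\sigma(\theta)-\sigma(\theta^0)\big)^2+o(\kappa).$$

The boundedness and limit arguments in the proof of Theorem 6 apply unchanged, since $p\to p_0$. They show that $\theta^0$ is the unique global minimizer for large $K$.

Finally, rescale and perturb $X$ as in the proof of Lemma 2. No points need be added, because the two orientations of a hyperplane have equal cost and the affine space $\langle u'\,;w\rangle=1$ used there contains at most one of them. Each hyperplane of $\Gamma$ contains exactly $d$ points of $X$, so its unique optimality survives the perturbation. □
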